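# Cube root asymptotics of conditional empirical likelihood for quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the second-order behavior of unsmoothed conditional empirical likelihood (CEL) for linear quantile regression with exogenous or endogenous regressors. We assume independent observations, bounded regressors, Lipschitz error densities, strong identification, and an effective number of moment restrictions $K=n^{\eta+o(1)}$ with $0<\eta<1$. The CEL estimator is the sum of a linear statistic, a bias, and an asymptotically independent term of exact order $(K/n^2)^{1/3}$ with a Chernoff-type limit. For kernel or cell weights, the usual normal and chi-square limits hold if and only if $K=o(\sqrt n)$. If $K/\sqrt n\to\infty$, the estimator is not root-$n$ consistent and the coverage of the joint confidence set tends to zero. For $1/8<\eta<1/2$, we obtain the leading term of the coverage loss that non-smoothness causes for this set. It has order $(K^2/n)^{1/3}$ and is not of Bartlett form. A fixed number of Newton steps with explicitly estimated weights removes the cube root term for every $0<\eta<1$.

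JEL classification: C14; C21

Keywords: Quantile regression; Empirical likelihood; Many moments; Cube root asymptotics

## 1 Introduction

This paper studies the higher order properties of conditional empirical likelihood (CEL) for quantile regression, and its behavior when the bandwidth is small. CEL was developed by Kitamura, Tripathi, and Ahn (2004) and Zhang and Gijbels (2003), following LeBlanc and Crowley (1995). Otsu (2003, 2008) applied it to quantile regression. He showed that the estimator attains the efficiency bound of Newey and Powell (1990) without estimating the optimal weight, and that the likelihood ratio is asymptotically chi-square.

With $d$ conditioning variables and bandwidth $b_n$, CEL effectively imposes $K=b_n^{-d}$ moment restrictions. Otsu (2003) assumed that $K$ grows like $n^\eta$ with $\eta<1/2$. He left open the choice of the bandwidth, the higher order comparison of efficient estimators, and the accuracy of confidence sets under the conditional restriction.

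The theory for smooth moments suggests favorable answers. With finitely many restrictions, bias-corrected empirical likelihood is higher order efficient (Newey and Smith (2004)). With many restrictions, it remains asymptotically normal (Donald, Imbens, and Newey (2003), Newey and Windmeijer (2009)). We show that quantile restrictions behave differently. For independent data with bounded regressors, Lipschitz error densities, strong identification, and $K=n^{\eta+o(1)}$ with $0<\eta<1$, there are four results.

(i) *Expansion.* The CEL estimator differs from its linear approximation by a bias and a random term of exact order $(K/n^2)^{1/3}$. After scaling, this term converges to the minimizer of a Gaussian field with quadratic drift, independently of the linear part.

(ii) *Bandwidth.* For kernel or cell weights, $K=o(\sqrt n)$ is necessary and sufficient for the usual first-order theory. If $K/\sqrt n\to\infty$, the estimator is not root-$n$ consistent, and the likelihood ratio test rejects the true parameter vector with probability tending to one.

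(iii) *Coverage.* For $1/8<\eta<1/2$, non-smoothness lowers the coverage of the joint confidence set by an explicit multiple of $(K^2/n)^{1/3}$. For cell weights this is the leading coverage error, and no Bartlett factor removes it at two different levels.

(iv) *Comparison of estimators.* An estimator with explicitly estimated weights has the same linear approximation for every $0<\eta<1$, and its remainder is smaller by a power of $n$. In this sense CEL is not higher order efficient at any of these bandwidths.

The mechanism is as follows. Each local Lagrange multiplier has a random size of order $(K/n)^{1/2}$. Moving the parameter by a distance $s$ changes about $ns$ residual signs, and each change moves the criterion by about one multiplier. The criterion therefore carries Brownian noise of size $(Ks)^{1/2}$. This noise balances the quadratic drift $ns^2$ at $s=(K/n^2)^{1/3}$. The multipliers, the sign changes, and the center of the quadratic all come from the same data, and the main step of the proof (Lemma B.2) separates them.

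The closest earlier result known to us is that of Hong and Li (2024). They showed that GMM with finitely many non-smooth moments converges at the cube root rate when the model is globally misspecified. Our model is correctly specified, and sampling error in many moments takes the place of misspecification. Han and Phillips (2006) studied GMM with many moments. Chen and Pouzo (2009), Parente and Smith (2011), and Lavergne and Patilea (2013) gave sufficient conditions for normal limits with non-smooth moments. Our limit law belongs to the family of Chernoff (1964) and Kim and Pollard (1990). Daniels and Skyrme (1985) used the maximum of Brownian motion minus a parabola to correct a normal approximation, as we do in (iii). The Bartlett corrections of Chen and Hall (1993), Otsu (2003), and Whang (2006) concern smoothed, just identified, unconditional restrictions.

Section 2 describes the setup. Sections 3 and 4 treat the estimator and the likelihood ratio. Section 5 removes the cube root term, Section 6 extends the results to other discrepancies, and Section 7 concludes. The appendices contain the proofs.

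## 2 Setup and background

Consider the model

$$y_j=x_j'\beta_0+\epsilon_j,\qquad \Pr\{\epsilon_j\le0\mid z_j\}=\tau,\qquad j=1,\dots,n,$$

where $x_j\in\mathbb R^q$ and $0<\tau<1$. The regressors are exogenous if $x_j$ is a function of $z_j$. We condition on the $z_j$ throughout and omit them from the notation. The pairs $(y_j,x_j)$ are then independent but need not be identically distributed.

Let $w_{ij}$ be the weight of observation $j$ in the local likelihood at $z_i$. The index $i$ always runs over a set $\mathcal I\subset\{1,\dots,n\}$ of untrimmed points. Write $\omega=\tau(1-\tau)$ and

$$S_j(\beta)=1\{y_j\le x_j'\beta\},\quad p_j(\beta)=ES_j(\beta),\quad W_i(\beta)=\sum_jw_{ij}S_j(\beta),\quad \pi_i(\beta)=EW_i(\beta).$$

By formula (11) of Otsu (2003), the conditional empirical log-likelihood ratio equals $-Q(\beta)/(2\omega)$, where

$$Q(\beta)=\sum_i\phi(W_i(\beta)),\qquad \phi(u)=2\omega\Big\{u\log\frac u\tau+(1-u)\log\frac{1-u}{1-\tau}\Big\}.\tag{1}$$

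This normalization gives $\phi(\tau)=\phi'(\tau)=0$ and $\phi''(\tau)=2$. The CEL estimator $\hat\beta$ is any measurable minimizer of $Q$ over the parameter space $\mathcal B$. The likelihood ratio statistic for the full parameter vector is

$$\mathrm{LR}_n=\{Q(\beta_0)-Q(\hat\beta)\}/\omega .$$

Two choices of weights are of particular interest. In both, $m$ is the local sample size and $K=n/m$.

*Kernel weights.* For $z_j\in[0,1]^d$, take $w_{ij}\propto\mathcal K((z_j-z_i)/b_n)$ with $\sum_jw_{ij}=1$. Here $\mathcal K$ is a symmetric Lipschitz density supported on $[-1,1]^d$. The set $\mathcal I$ contains the points at distance at least $b_n^{\nu}$ from the boundary, for some $0<\nu<1$. We set $m=nb_n^d$.

*Cell weights.* The sample consists of $K$ cells of size $m$, with $w_{ij}=1/m$ within a cell and zero otherwise. Nothing is trimmed. CEL is then ordinary empirical likelihood with the $K$ cell indicators as instruments.

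Let $f_j(\cdot|x_j)$ be the conditional density of $\epsilon_j$. Define

$$k_{jl}=\sum_iw_{ij}w_{il},\qquad D_j=E[f_j(0|x_j)x_j],\qquad A_j=\sum_lk_{jl}D_l,$$

$$J_n=\frac1n\sum_jA_jD_j',\qquad \Omega_n=\frac1n\sum_jA_jA_j'.$$

The vector $A_j$ is a local average of the optimal instruments $D_l$. The first-order theory approximates $\hat\beta$ by the infeasible linear statistic

$$\tilde\beta=\beta_0-(nJ_n)^{-1}T_0,\qquad T_0=\sum_jA_j\{S_j(\beta_0)-\tau\}.$$

The error of this approximation is governed by

$$v_n(u)=\frac1n\sum_j\Big(m\sum_lk_{jl}^2\Big)\lambda_j(u),\qquad \lambda_j(u)=E[f_j(0|x_j)|x_j'u|].$$

## 3 The conditional empirical likelihood estimator

In the following assumptions, $L$ is a constant that does not depend on $n$.

**Assumption 1.** *The pairs $(y_j,x_j)$ are independent, $|x_j|\le L$, and $p_j(\beta_0)=\tau$. Each $f_j(\cdot|x_j)$ is bounded by $L$ and is $L$-Lipschitz. The set $\mathcal B$ is compact and contains $\beta_0$ in its interior.*

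**Assumption 2.** *The weights are nonrandom and satisfy $0\le w_{ij}\le L/m$, $\sum_jw_{ij}=1$, and $\sum_iw_{ij}\le L$. With $K=n/m$, we have $\log K/\log n\to\eta\in(0,1)$.*

**Assumption 3.**

(i) *$J_n\to J$, where $J$ is positive definite, and $\Omega_n\to\Omega$.*

(ii) *$v_n(u)\to v(u)>0$ for every $u\ne0$.*

(iii) *For every $r>0$, $\liminf_n\inf_{\beta\in\mathcal B,\,|\beta-\beta_0|\ge r}n^{-1}\sum_i\{\pi_i(\beta)-\tau\}^2>0$.*

Parts (i) and (iii) of Assumption 3 express strong local and global identification. Part (ii) ensures that $K$ has the order of the effective number of restrictions. Cell weights satisfy the inequalities in Assumption 2, and for them $\Omega_n=J_n$. For kernel weights, the assumptions follow from primitive conditions.

**Proposition 3.1.** *Let $(y_j,x_j,z_j)$ be i.i.d. and satisfy Assumption 1 conditionally on the $z_j$. Suppose that*

(i) *$z$ has a continuous positive density on $[0,1]^d$, and $b_n^{-d}=n^{\eta+o(1)}$ with $0<\eta<1$;*

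(ii) *$p(z,\beta)=\Pr\{y\le x'\beta\mid z\}$ and $D(z)=E[f(0|x,z)x\mid z]$ are continuous in $z$;*

(iii) *$E[D(z)D(z)']$ is nonsingular, and $E\{p(z,\beta)-\tau\}^2>0$ for $\beta\in\mathcal B\setminus\{\beta_0\}$.*

*Then, for almost every sequence $(z_j)$, the kernel weights satisfy Assumptions 2 and 3 for large $n$, with*

$$J=\Omega=E[D(z)D(z)'],\qquad v(u)=\|\mathcal K*\mathcal K\|_2^2\int_{[0,1]^d}E[f(0|x,z)|x'u|\mid z]\,dz .$$

Statements about kernel weights below refer to this setting. Conditions (ii) and (iii) hold if $x=(1,z')'$ and $f(e|z)$ is continuous in $z$ and positive at $e=0$. The matrix $V=\omega J^{-1}$ is then the Newey–Powell bound.

Let $G$ be the continuous centered Gaussian field on $\mathbb R^q$ with $G(0)=0$ and $E\{G(u_1)-G(u_2)\}^2=\omega v(u_1-u_2)$. Define

$$H(u)=u'Ju+2G(u),\qquad \xi=\arg\min_uH(u),\qquad \mu=-EH(\xi).$$

The proofs show that $\xi$ is almost surely unique, that it has no atoms, and that $0<\mu<\infty$. If $q=1$, then $\xi$ is $\{4\omega v(1)/J^2\}^{1/3}$ times a Chernoff variable. The two relevant scales are

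$$a=(K/n^2)^{1/3},\qquad \sigma=na^2=(K^2/n)^{1/3}.$$

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold.*

(i) *For large $n$, $EQ$ has a unique minimizer $\beta_n$ on $\mathcal B$, and $\beta_n-\beta_0=O(1/m)$. This bias is zero if $\tau=1/2$. It is $o(1/m)$ for kernel weights. For cell weights, with $\bar D_n=n^{-1}\sum_jD_j$,*

$$\beta_n-\beta_0=\frac{1-2\tau}{12\omega m^2}J^{-1}\bar D_n+o(m^{-2}).\tag{2}$$

(ii) *The estimator satisfies*

$$\hat\beta=\tilde\beta+(\beta_n-\beta_0)+a\,\xi_n,\qquad \big(\sqrt n(\tilde\beta-\beta_0),\ \xi_n\big)\xrightarrow{d}(Z,\xi),\tag{3}$$

*where $Z\sim N(0,\omega J^{-1}\Omega J^{-1})$ is independent of $\xi$.*

The same expansion holds for every $\eta\in(0,1)$. For $\eta<1/2$ the bias is $o(a)$, so $a\xi_n$ is the exact second-order term. It is larger than $n^{-2/3}$, whereas the Bahadur remainder of the conventional quantile regression estimator has order $n^{-3/4}$ (see Portnoy (2012)). For larger $K$, the term enters the first-order limit.

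**Corollary 3.1.** *Suppose that Assumptions 1–3 hold with kernel or cell weights, so that $Z\sim N(0,V)$.*

(i) *If $K/\sqrt n\to\kappa\in[0,\infty)$, then $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}Z+\kappa^{1/3}\xi$.*

(ii) *If $K/\sqrt n\to\infty$, then $(\hat\beta-\beta_n)/a\xrightarrow{d}\xi$ and $\sqrt n|\hat\beta-\beta_0|\xrightarrow{p}\infty$.*

*In particular, $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,V)$ if and only if $K=o(\sqrt n)$.*

For cell weights with $\tau\ne1/2$ and $\bar D_n\to\bar D\ne0$, (2) and (3) give three regimes.

| Range | Order of $\hat\beta-\beta_0$ | Limit after scaling |
|---|---|---|
| $0<\eta<1/2$ | $n^{-1/2}$ | $N(0,V)$ |
| $1/2<\eta<4/5$ | $(K/n^2)^{1/3}$ | $\xi$ |
| $4/5<\eta<1$ | $(K/n)^2$ | $(1-2\tau)J^{-1}\bar D/(12\omega)$ |

For the median, the second regime covers all of $1/2<\eta<1$, for kernel weights as well.

## 4 The conditional empirical likelihood ratio

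The chi-square approximation has the same threshold.

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold with kernel or cell weights.*

(i) *If $K/\sqrt n\to0$, then $\mathrm{LR}_n\xrightarrow{d}\chi^2_q$.*

(ii) *If $K/\sqrt n\to\kappa\in(0,\infty)$, then*

$$\mathrm{LR}_n\xrightarrow{d}\kappa^{2/3}\{H(-\kappa^{-1/3}Z)-H(\xi)\}/\omega,$$

*where $Z$ is independent of $G$. This limit has mean $q+\kappa^{2/3}\mu/\omega>q$.*

(iii) *If $K/\sqrt n\to\infty$, then $\mathrm{LR}_n\xrightarrow{p}\infty$.*

We next quantify the error below the threshold. Let $F_n$ be the distribution function of $X'J_n^{-1}X$ for $X\sim N(0,\Omega_n)$. For cell weights, $F_n$ is exactly the $\chi^2_q$ distribution function. For kernel weights, it differs from that function by a vanishing amount due to local averaging and trimming.

**Theorem 4.2.** *Suppose that Assumptions 1–3 hold with $1/8<\eta<1/2$. Then, uniformly for $t$ in compact subsets of $(0,\infty)$,*

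$$\Pr\{\mathrm{LR}_n\le t\}=F_n(t)-\Big(\frac{K^2}n\Big)^{1/3}\Big\{\frac\mu\omega F_n'(t)+o(1)\Big\}.\tag{4}$$

*For kernel weights, the probability is conditional on the $z_j$.*

Consider cell weights. Multiplying the critical value by a nonrandom factor $1+o(1)$ adds to (4) a term proportional to $tF_n'(t)$. The error in (4) is proportional to $F_n'(t)$, so one factor cannot cancel it at two values of $t$. Thus CEL is not Bartlett correctable. The appropriate correction is additive: $\mathrm{LR}_n-\sigma\mu/\omega$ has coverage error $o(\sigma)$.

As an example, let all observations be identically distributed, with $x_j=1$, $\tau=1/2$, and cell weights. The density cancels from $\mu$, which becomes $E\max_u\{B(u)-u^2\}$ for a two-sided Brownian motion $B$. After rescaling, the constant of Daniels and Skyrme (1985) gives $\mu\approx0.79$. The leading loss of coverage at the nominal 95% level is therefore about $0.094\,(K^2/n)^{1/3}$.

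## 5 Removing the cube root term

CEL learns the optimal weight from the few residual signs that change near its maximum. A wider window estimates the weight more accurately. Set $h=m^{-1/3}$ and define

$$\hat D_j(\beta)=\frac{x_j}{2h}1\{|y_j-x_j'\beta|\le h\},\qquad \hat A_j(\beta)=\sum_{l\ne j}k_{jl}\hat D_l(\beta),$$

$$\hat J(\beta)=\frac1n\sum_j\hat A_j(\beta)\hat D_j(\beta)',\qquad \Psi(\beta)=\frac1n\sum_j\hat A_j(\beta)\{S_j(\beta)-\tau\}.$$

Starting from $\hat\beta$, apply the map $\beta\mapsto\beta-\hat J(\beta)^{-1}\Psi(\beta)$ a fixed number $\ell$ of times, leaving $\beta$ unchanged if $\hat J(\beta)$ is singular. Call the result $\check\beta$.

The ingredients are familiar. Density weights were estimated by Newey and Powell (1990) and Zhao (2001), and deleting the own observation is standard with many instruments. Unlike Otsu's (2003) smoothed CEL, this construction smooths only the derivative, so the moment restriction remains exact.

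**Theorem 5.1.** *Suppose that Assumptions 1–3 hold and $\ell\ge\max\{1,\ \frac{3}{2(1-\eta)}-2\}$. Then $\hat J(\check\beta)\xrightarrow{p}J$ and, for every $\zeta>0$,*

$$\check\beta-\tilde\beta=O_p\big(n^\zeta\{n^{-1/6}a+n^{-3/4}\}\big).$$

*Consequently, $\sqrt n(\check\beta-\beta_0)\xrightarrow{d}Z$ and $|\check\beta-\tilde\beta|/|\hat\beta-\tilde\beta|=O_p(n^{-1/12})$.*

For kernel weights, $\check\beta$ is efficient for every $0<\eta<1$, and $\omega\hat J(\check\beta)^{-1}$ gives valid Wald inference. The failure in Corollary 3.1 is therefore a property of CEL, and not a limit on the information in the data. When $\eta<1/2$, both estimators are first-order efficient, and a single step reduces the order of the remainder.

## 6 Extensions

The proofs use little of the form of $\phi$.

**Theorem 6.1.** *Suppose that Assumptions 1–3 hold. Replace $\phi$ in (1) by any continuous function on $[0,1]$ that is positive away from $\tau$, infinitely differentiable near $\tau$, and satisfies $\phi(\tau)=0$ and $\phi''(\tau)=2$. Then $\beta_n$ is again unique for large $n$, $\beta_n-\beta_0=O(1/m)$, and Theorems 3.1 (ii), 4.2, and 5.1 remain true. For cell weights,*

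$$\beta_n-\beta_0=-\frac{1-2\tau+\omega\phi'''(\tau)/2}{2m}J^{-1}\bar D_n+o(1/m).\tag{5}$$

The choice $\phi(u)=(u-\tau)^2$ gives a GMM estimator. For $\eta<1/2$, all these estimators have the same second-order law. The numerator in (5) vanishes for empirical likelihood, which parallels the bias reduction found by Newey and Smith (2004). Here that advantage is negligible relative to the cube root term throughout the range $K=o(\sqrt n)$ in which CEL is efficient.

## 7 Conclusion

With many quantile restrictions, the empirical likelihood criterion is locally a quadratic plus a Brownian-type field. This structure determines the second-order term of the estimator, the bandwidths for which the first-order theory holds, and the leading effect of non-smoothness on coverage. Estimating the optimal weight explicitly removes the cube root term.

We have not treated smoothed criteria, weak identification, or likelihood ratio tests for subvectors. The condition $\eta>1/8$ in Theorem 4.2 comes from our remainder bounds, and we do not know whether it is needed.

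## A Mathematical proofs

### Notation

The letters $c$ and $C$ denote positive constants that may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. We write $X\prec r$, or $X=O_\prec(r)$, if $|X|\le n^\zeta r$ w.o.p. for every $\zeta>0$. Such bounds are uniform in any indices, so they pass to maxima over polynomially many indices. We often use

$$a=(mn)^{-1/3}\le n^{-1/2}+m^{-1},\qquad \sigma=(na/m)^{1/2},\qquad \sqrt n\,a=\sigma^{1/2}.$$

Assumption 2 gives $k_{jl}\le L^2/m$ and $\sum_lk_{jl}\le L$. Assumption 1 makes $\nabla p_j$ bounded and Lipschitz, with $\nabla p_j(\beta_0)=D_j$. We use four tools.

**(T1)** By Bernstein's inequality, independent variables with $|X_j|\le r$ satisfy $\sum_j(X_j-EX_j)\prec(\sum_j\operatorname{Var}X_j)^{1/2}+r$.

**(T2)** Let $F$ be a function of the sample, and let $F^{(j)}$ be its value when observation $j$ is replaced by an independent copy. Put $\mathcal V=\sum_jE[(F-F^{(j)})^2\mid\text{sample}]$. Then $\|F-EF\|_p\le C\sqrt p\,\|\mathcal V^{1/2}\|_p$ for $p\ge2$ (Boucheron, Bousquet, Lugosi, and Massart (2005, Theorem 2)). Hence $\mathcal V\prec r^2$ implies $F-EF\prec r$, provided that $r$ is nonrandom and $|F|$ and $1/r$ are bounded by powers of $n$.

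**(T3)** If $|\beta-\gamma|\le n^{-2}$ and $S_j(\beta)\ne S_j(\gamma)$, then $|y_j-x_j'\gamma|\le Ln^{-2}$. Thus, by (T1), moving $\beta$ to the nearest point of a fixed $n^{-2}$-net of polynomial size changes $O_\prec(1)$ signs, uniformly in $\beta$.

**(T4)** Let $g$ range over a pointwise measurable VC-subgraph class of bounded index with envelope $\bar g$, and let $\alpha_j$ be constants. Then

$$E\sup_g\Big|\sum_j\alpha_j\{g(y_j,x_j)-Eg(y_j,x_j)\}\Big|^2\le C\sum_j\alpha_j^2E\bar g(y_j,x_j)^2 .$$

A triangular array of such processes, indexed by a compact set, converges weakly to a continuous Gaussian process if the right side is bounded, $\max_j|\alpha_j|\sup\bar g\to0$, the covariances converge, and the summed second moments of the increments are bounded by a constant times the distance between the indices. See Pollard (1990, Section 7 and Theorem 10.6).

Write $M=EQ$. Choose $\delta_0>0$ so that $\phi$ is smooth near $[\tau-2\delta_0,\tau+2\delta_0]$. Let $\mathcal N\subset\mathcal B$ be a closed ball about $\beta_0$, of small fixed radius $\rho_0$, on which all $|p_j-\tau|\le\delta_0$. Note that $c(u-\tau)^2\le\phi(u)\le C(u-\tau)^2$ on $[0,1]$. By (T1) and (T3),

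$$\sup_{\beta\in\mathcal B}\max_i|W_i(\beta)-\pi_i(\beta)|\prec m^{-1/2}.\tag{6}$$

The objects $\mathcal F,T,c_j,I_j,r_j,\Gamma$ are defined before Lemma B.2. The objects $\beta^*,\mathcal U_n,H_n,G_n,\hat v_n$, and the values of $\zeta$ and $\rho$, are defined before Lemma B.4.

### Proof of Proposition 3.1

Let $f_z$ be the density of $z$, and write $\mathcal K_{ij}=\mathcal K((z_j-z_i)/b_n)$. We apply (T1) conditionally on the one or two points involved, and then the Borel–Cantelli lemma. Almost surely, each of the averages

$$m^{-1}\sum_l\mathcal K_{il},\qquad m^{-1}\sum_{i=1}^n\mathcal K_{ij}\mathcal K_{il},\qquad m^{-1}\sum_l(\mathcal K*\mathcal K)^2\Big(\frac{z_l-z_j}{b_n}\Big)$$

differs from its conditional mean by $o(1)$, uniformly in the remaining indices. Likewise, each point has $O(m)$ neighbors within distance $Cb_n$. The inequalities in Assumption 2 follow.

Outside a boundary strip containing $o(n)$ indices $j$, we obtain, uniformly,

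$$mk_{jl}=\frac{(\mathcal K*\mathcal K)((z_l-z_j)/b_n)}{f_z(z_j)}+o(1),\qquad \sum_lk_{jl}=1+o(1),\qquad m\sum_lk_{jl}^2=\frac{\|\mathcal K*\mathcal K\|_2^2}{f_z(z_j)}+o(1).$$

Uniform continuity gives $A_j=D(z_j)+o(1)$ for these $j$, and $\pi_i(\beta)=p(z_i,\beta)+o(1)$. The strong law now yields the stated limits. It also yields $n^{-1}\sum_i\{\pi_i(\beta)-\tau\}^2\to E\{p(z,\beta)-\tau\}^2$. Convergence is uniform in $\beta$, and locally uniform in $u$, because the functions are uniformly Lipschitz. Finally, $v(u)>0$ for $u\ne0$ because $E[f(0|x,z)|x'u|\mid z]\ge|D(z)'u|$. □

### Proof of Theorem 3.1

(i) Lemma B.1 gives uniqueness, the order $O(1/m)$, and the representation (13). It remains to evaluate

$$\nabla M(\beta_0)=\omega^{-1}\sum_jE[\{S_j(\beta_0)-\tau\}Q(\beta_0)]D_j .$$

If $\tau=1/2$, reversing all signs leaves $Q(\beta_0)$ unchanged, so the gradient is zero. In general $\omega\phi'''(\tau)/2=-(1-2\tau)$, and (12) becomes

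$$\nabla M(\beta_0)=(1-2\tau)\sum_{i,j}w_{ij}^2\Big(D_j-\sum_lw_{il}D_l\Big)+O(n/m^2).$$

For kernel weights this is $o(n/m)$, by continuity of $D$.

For cell weights, let $N$ be the average of $m$ independent centered Bernoulli$(\tau)$ variables. Exchangeability gives $\nabla M(\beta_0)=nm\omega^{-1}E[N\phi(\tau+N)]\bar D_n$. With $\theta=1-2\tau$,

$$\phi(\tau+u)=u^2-\frac{\theta}{3\omega}u^3+\frac{1-3\omega}{6\omega^2}u^4-\frac{\theta(1-2\omega)}{10\omega^3}u^5+\phi_6u^6+O(|u|^7)$$

for a constant $\phi_6$. Up to $O(m^{-4})$, the moments $EN^7$ and $EN^8$ vanish, and

$$EN^3=\frac{\omega\theta}{m^2},\quad EN^4=\frac{3\omega^2}{m^2}+\frac{\omega(1-6\omega)}{m^3},\quad EN^5=\frac{10\omega^2\theta}{m^3},\quad EN^6=\frac{15\omega^3}{m^3}.$$

Therefore $E[N\phi(\tau+N)]=-\theta/(6m^3)+O(m^{-4})$, and (2) follows from (13).

(ii) Put $\hat u=(\hat\beta-\beta^*)/a$. By Lemma B.3, w.o.p. $\hat u$ belongs to $\mathcal U_n$ and minimizes $H_n$ there. In particular, $H_n(\hat u)\le0$. Summing the bound in Lemma B.4 (iv) over dyadic shells gives, on the event $\mathcal E$ of that lemma,

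$$E\Big[\sup_{u\in\mathcal U_n,\,|u|\ge R}|G_n(u)|/|u|^2\ \Big|\ \mathcal F\Big]\le CR^{-3/2}.$$

Together with Lemma B.4 (ii), this shows that, for some $c>0$,

$$\lim_{R\to\infty}\limsup_n\Pr\{H_n(u)\le c|u|^2\text{ for some }u\in\mathcal U_n\text{ with }|u|\ge R\}=0.\tag{7}$$

Hence $\hat u=O_p(1)$.

The vector $T$ is $\mathcal F$-measurable, and $T-T_0=o_p(\sqrt n)$. The Lindeberg theorem and Lemma B.4 (ii) and (iv) therefore give $(\sqrt n(\tilde\beta-\beta_0),H_n)\Rightarrow(Z,H)$ on compact sets, with $Z$ independent of $H$. The maximal inequality passes to $G$, so $H(u)\to\infty$ as $|u|\to\infty$.

A continuous Gaussian process with nondegenerate increments almost surely has at most one minimizer (Kim and Pollard (1990, Lemma 2.6)). The continuous mapping theorem for minimizers (van der Vaart and Wellner (1996, Theorem 3.2.2)) now gives $(\sqrt n(\tilde\beta-\beta_0),\hat u)\Rightarrow(Z,\xi)$. By Lemma B.4 (i), $\xi_n=\hat u+o_p(1)$, which proves (3).

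Along a line through any fixed point, $H$ is a nondegenerate Brownian motion plus a smooth function. That point is thus almost surely not a minimizer. So $\xi$ has no atoms, and $H(\xi)<H(0)=0$ almost surely.

Finally, for $y\ge1$, Chebyshev's inequality on dyadic shells gives, on $\mathcal E$,

$$\Pr\Big\{\inf_{u\in\mathcal U_n}\{u'J_nu+2G_n(u)\}<-y\ \Big|\ \mathcal F\Big\}\le C\sum_{k\ge0}\frac{2^k}{(y+4^k)^2}\le Cy^{-3/2}.\tag{8}$$

The same bound holds for $H$, so $0<\mu<\infty$. □

### Proof of Corollary 3.1

We have $\sqrt n\,a=(K/\sqrt n)^{1/3}$ and $\sqrt n(\beta_n-\beta_0)=o(K/\sqrt n)$. Both limits in distribution follow from (3).

Along subsequences, $(\beta_n-\beta_0)/a$ either converges or tends to infinity in norm. Since $\xi$ has no atoms, $|\hat\beta-\tilde\beta|/a$ is bounded away from zero in probability. This holds for any weights under Assumptions 1–3, and it proves the divergence in (ii).

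The last assertion follows by taking subsequences, because $Z+\kappa^{1/3}\xi$ and $Z$ have different laws when $\kappa>0$. □

### Proof of Theorem 4.1

Let $u_n=(\beta_0-\beta^*)/a$, which is $\mathcal F$-measurable. Then $\omega\mathrm{LR}_n=\sigma\{H_n(u_n)-H_n(\hat u)\}$. In cases (i) and (ii), Lemma B.4 (i) gives $\sqrt n(\beta^*-\beta_0)\Rightarrow Z$.

In case (i), $\sigma\to0$ and $|u_n|=O_p(\sigma^{-1/2})$. Lemma B.4 (ii) and (iv) give

$$\omega\mathrm{LR}_n=n(\beta^*-\beta_0)'J_n(\beta^*-\beta_0)+O_p(m^{-1/2}+\sigma^{3/4})\Rightarrow Z'JZ\sim\omega\chi^2_q .$$

In case (ii), $\sigma\to\kappa^{2/3}$ and $(u_n,H_n)\Rightarrow(-\kappa^{-1/3}Z,H)$, which gives the limit. Its mean follows from $E[G(-\kappa^{-1/3}Z)\mid Z]=0$.

In case (iii), $\sigma\to\infty$ and $u_n=(\beta_0-\beta_n)/a+o_p(1)$. Along a subsequence, either $u_n\xrightarrow{p}u_0$ for a constant $u_0$, or $|u_n|\xrightarrow{p}\infty$. In the first case, $H_n(u_n)-H_n(\hat u)\Rightarrow H(u_0)-H(\xi)$, which is almost surely positive. In the second case, the difference diverges by (7). □

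### Proof of Theorem 4.2

Put $\varepsilon_n=n^{-1/4}+\sigma^{5/4}$. Since $1/8<\eta<1/2$, the ratio $\varepsilon_n/\sigma$ is bounded by a negative power of $n$. We take $\zeta$ small enough that all the errors $O(n^{C\zeta}\varepsilon_n)$ below are $o(\sigma)$. The constants in these exponents do not depend on $\zeta$. We use $\rho\asymp n^{\zeta-1/2}$, $m\ge\sqrt n$, and $K/\sqrt n=\sigma^{3/2}$.

*Step 1: stochastic expansion.* Let $Z_n=-J_n^{-1}T/\sqrt n$, so that $Z_n\prec1$. Lemma B.4 (i) gives

$$\sqrt n(\beta^*-\beta_0)=Z_n+O_\prec(\sigma^{3/2}+m^{-1/2}).$$

By (15) and Lemma B.4 (ii), $\hat u\prec1$. Define

$$U=2\{\Gamma(\beta_0)-\Gamma(\beta^*)\},\qquad \Xi=-\inf_{|u|\le n^\zeta}\{u'J_nu+2G_n(u)\}.$$

Then (15) gives $U\prec\sigma^{3/4}$ and $\Xi\prec1$. Apply (14) and (11) to $Q(\beta_0)-Q(\beta^*)$, and Lemma B.4 (ii) to $Q(\beta^*)-Q(\hat\beta)$. The result is

$$\omega\mathrm{LR}_n=Z_n'J_nZ_n+U+\sigma\Xi+O_\prec(n^{C\zeta}\varepsilon_n).\tag{9}$$

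We will use the following coupling. In fixed dimension, a sum of independent centered vectors bounded by $r$ can be coupled with a normal vector of the same covariance so that their distance exceeds a given $y$ with probability at most $Ce^{-cy/r}$. This follows from Zaitsev (1987, Theorem 1.1) and Strassen's theorem.

Here $\operatorname{Var}(T/\sqrt n)=\omega\Omega_n+O(\rho)$. The matrix $\Omega$ is nonsingular because $u'J_nu\le C|u|(u'\Omega_nu)^{1/2}$. Thus w.o.p. $Z_n$ lies within $n^{2\zeta-1/2}$ of a vector $Z_n^\circ\sim N(0,\omega J_n^{-1}\Omega_nJ_n^{-1})$. In particular, the shell

$$\mathcal A=\{|Z_n'J_nZ_n-\omega t|\le n^{2\zeta}\sigma^{3/4}\}$$

has probability $O(n^{2\zeta}\sigma^{3/4})$.

*Step 2: a conditionally normal component.* Enlarge $\mathcal F$ to $\mathcal F_1$ by revealing which observations lie in the slab $|y-x'\beta^*|\le Lan^\zeta$, together with their values. Then $\Xi$ is $\mathcal F_1$-measurable, and the observations remain conditionally independent.

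Write $U=U_1+U_2$ with $U_1=E[U|\mathcal F_1]$. Given $\mathcal F$, the term $U_1$ is a sum of independent centered variables. They are bounded by $C|c_j|$ and have variances at most $Cc_j^2an^\zeta$. Hence $Y=\Xi+U_1/\sigma$ satisfies

$$Y\prec n^\zeta,\qquad E[Y|\mathcal F]=E[\Xi|\mathcal F].$$

Given $\mathcal F_1$, the variance of $S_j(\beta_0)-S_j(\beta^*)$ is zero for the $O_\prec(n^{1+\zeta}a)$ observations in the slab. For the others it is $(I_j/r_j)\lambda_j(\beta^*-\beta_0)+O(an^\zeta)$. By Lemma B.4 (iii), on $\mathcal A$,

$$\operatorname{Var}(U_2|\mathcal F_1)=4K\{\hat v_n(\beta^*-\beta_0)+O_\prec(an^\zeta)\}=s(Z_n)^2\{1+O_\prec(n^\zeta\sigma^{1/2}+K^{-1/2})\},$$

where $s(z)^2=4\omega\sigma^{3/2}v_n(z)\asymp\sigma^{3/2}|z|$.

The summands of $U_2$ are $O_\prec(m^{-1/2})$, so its conditional Berry–Esseen error on $\mathcal A$ is $O_\prec(n^{-1/4})$. This error, the error in the variance, and the remainder in (9) each change the conditional probability by $O(n^{C\zeta}\varepsilon_n\sigma^{-3/4})$, w.o.p. on $\mathcal A$. Off $\mathcal A$, the event $\{\mathrm{LR}_n\le t\}$ is w.o.p. determined by the sign of $\omega t-Z_n'J_nZ_n$. The normal probability below agrees with its indicator there, up to an error smaller than every power of $n$. Multiplying by $\Pr(\mathcal A)$ gives

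$$\Pr\{\mathrm{LR}_n\le t\}=E\,\Phi\Big(\frac{\omega t-Z_n'J_nZ_n-\sigma Y}{s(Z_n)}\Big)+O(n^{C\zeta}\varepsilon_n),$$

where $\Phi$ is the standard normal distribution function and $\Phi(y/0)=1\{y\ge0\}$.

*Step 3: expansion of the probability.* Put

$$g_0(z)=\Phi\Big(\frac{\omega t-z'J_nz}{s(z)}\Big),\qquad g_1(z)=\frac1{s(z)}\Phi'\Big(\frac{\omega t-z'J_nz}{s(z)}\Big),$$

with $g_1(0)=0$. Expand in $\sigma Y$. The second-order term contributes $O(n^{C\zeta}\sigma^{1/2}\Pr(\mathcal A))=O(n^{C\zeta}\sigma^{5/4})$. By Lemma B.4 (iv) and the uniform integrability in (8), $E[\Xi|\mathcal F]\to\mu$ uniformly on $\mathcal E$. Hence

$$\Pr\{\mathrm{LR}_n\le t\}=Eg_0(Z_n)-\sigma\{\mu+o(1)\}Eg_1(Z_n)+o(\sigma).\tag{10}$$

Near the shell, $g_0$ and $g_1$ have Lipschitz constants $O(\sigma^{-3/4})$ and $O(\sigma^{-3/2})$. Away from it, their variation is negligible. Replacing $Z_n$ by $Z_n^\circ$ therefore changes the first expectation by $O(n^{C\zeta-1/2})=o(\sigma)$. It changes the second by $O(n^{C\zeta-1/2}\sigma^{-3/4})=o(1)$.

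Condition on the direction of $Z_n^\circ$. Then $R=Z_n^{\circ\prime}J_nZ_n^\circ$ is a multiple of a $\chi^2_q$ variable, and $s(Z_n^\circ)=\vartheta\sigma^{3/4}R^{1/4}$. Both the multiple and $\vartheta$ are bounded away from zero and infinity. Let $N$ be an independent standard normal variable. The conditional means of $g_0(Z_n^\circ)$ and $g_1(Z_n^\circ)$ are the distribution function and the density of $R+\vartheta\sigma^{3/4}R^{1/4}N$ at $\omega t$.

For small $|y|$, the inequality $R+yR^{1/4}\le\omega t$ is equivalent to $R\le\omega t-y(\omega t)^{1/4}+O(y^2)$. Since $EN=0$, it follows that $Eg_0(Z_n^\circ)=F_n(t)+O(\sigma^{3/2})$. Moreover, $g_1$ is an approximate identity in $R$ at $\omega t$, so $Eg_1(Z_n^\circ)=F_n'(t)/\omega+o(1)$. Substitution in (10) proves (4). All bounds are uniform for $t$ in compact subsets of $(0,\infty)$. □

### Proof of Theorem 5.1

Fix $\beta$ with $s=|\beta-\beta_0|\le h$. We have $E\hat D_j=D_j+O(h)$ and $(mh)^{-1}=h^2$. Thus (T1) gives

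$$\hat A_j-A_j\prec h,\qquad \sum_j|\hat D_j|\prec n,\qquad \sum_j|\hat D_j|^2\prec n/h,\qquad \hat J-J_n\prec h,$$

$$\sum_jA_j\{S_j(\beta)-\tau\}=T_0+nJ_n(\beta-\beta_0)+O_\prec\big(ns^2+(ns+1)^{1/2}\big).$$

Let $F=\sum_j(\hat A_j-A_j)\{S_j(\beta)-\tau\}$. Since $\hat A_j$ is independent of observation $j$, we have $EF=O(nhs)$.

Also, $\sum_{l\ne j}k_{jl}\{S_l(\beta)-\tau\}\prec m^{-1/2}+s$. Replacing observation $j$ by a copy, marked by $\dagger$, therefore changes $F$ by

$$O_\prec\big(h+(|\hat D_j|+|\hat D_j^\dagger|)(m^{-1/2}+s)\big).$$

So $\mathcal V\prec nh^2+ns^2/h$. Since $nh^3\ge1$, (T2) gives $F\prec\sqrt n\,h+nhs$.

These bounds hold uniformly in $\beta$. Indeed, the argument of (T3) applies also to the indicators in $\hat D_j$. Each changed indicator moves $n\Psi$ by $O_\prec(1)$ and $\hat J$ by $O_\prec(1/(nh))$. One Newton step from $\beta$ thus leads to a point $\beta^+$ with

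$$\beta^+-\tilde\beta\prec hs+hn^{-1/2}+(s/n)^{1/2}.$$

By Lemma B.3, the starting point has $s\prec n^{-1/2}+h^3$. After $k$ steps, $s\prec n^{-1/2}+h^{k+3}$. The condition on $\ell$ gives $s\prec n^{-1/2}$ after $\ell-1$ steps. The last step gives $\check\beta-\tilde\beta\prec hn^{-1/2}+n^{-3/4}$.

Finally, $hn^{-1/2}=n^{-1/6}a$ and $n^{-3/4}=n^{-1/12}K^{-1/3}a$. The ratio bound follows because $|\hat\beta-\tilde\beta|/a$ is bounded away from zero in probability, as shown in the proof of Corollary 3.1. □

### Proof of Theorem 6.1

The particular function in (1) was used only to evaluate the bias in the proof of Theorem 3.1 (i). All other arguments, including those of Appendix B, use only the stated properties of $\phi$. For cell weights, (12) reads

$$\nabla M(\beta_0)=(n/m)\{1-2\tau+\omega\phi'''(\tau)/2\}\bar D_n+O(n/m^2).$$

Now (13) gives (5). □

## B Auxiliary lemmas

Assumptions 1–3 hold throughout this appendix.

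**Lemma B.1.** *For $\beta,\gamma$ within distance $r\le\rho_0$ of $\beta_0$,*

$$\nabla M(\beta)-\nabla M(\gamma)=2nJ_n(\beta-\gamma)+O\big(n(r+m^{-1/2})|\beta-\gamma|\big).\tag{11}$$

*Moreover,*

$$\nabla M(\beta_0)=\sum_{i,j}\Big\{(1-2\tau)w_{ij}^2+\frac{\omega\phi'''(\tau)}2w_{ij}\sum_lw_{il}^2\Big\}D_j+O(n/m^2).\tag{12}$$

*For small $\rho_0$ and large $n$, the function $M/n$ is uniformly strongly convex on $\mathcal N$. It has a unique minimizer $\beta_n$ on $\mathcal B$, and*

$$\beta_n-\beta_0=-(2nJ_n)^{-1}\nabla M(\beta_0)+o(|\nabla M(\beta_0)|/n)=O(1/m).\tag{13}$$

*Proof.* Write $M(\beta)=\mathcal M(p_1(\beta),\dots,p_n(\beta))$, where $\mathcal M(p)$ is the expectation of the criterion under independent Bernoulli$(p_j)$ signs. This function is multilinear. Let $\Delta_j$ take the difference between $S_j=1$ and $S_j=0$. Then $\partial_j\mathcal M=E\Delta_jQ$, $\partial_j^2\mathcal M=0$, and $\partial_j\partial_l\mathcal M=E\Delta_j\Delta_lQ$ for $j\ne l$.

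Suppose that $\max_j|p_j-\tau|\le\min(Cr,\delta_0)$. Then $E|W_i-\tau|\le C(r+m^{-1/2})$, and $|W_i-\tau|\le3\delta_0/2$ except with probability $Ce^{-cm}$. Taylor's theorem gives, up to exponentially small errors,

$$\partial_j\mathcal M=O(r+m^{-1/2}),\qquad \partial_j\partial_l\mathcal M=k_{jl}\{2+O(r+m^{-1/2})\}\quad(j\ne l).$$

Now take differences in $\nabla M=\sum_j\partial_j\mathcal M\,\nabla p_j$. The Lipschitz property of $\nabla p_j$ and the bound $\sum_jk_{jj}=O(n/m)$ give (11).

At $\beta_0$, put $N=\sum_{l\ne j}w_{il}(S_l-\tau)$. Outside an exponentially unlikely event,

$$\Delta_j\phi(W_i)=w_{ij}\phi'(\tau+N)+\tfrac12(1-2\tau)w_{ij}^2\phi''(\tau+N)+O(w_{ij}^3).$$

We have $EN=0$ and $EN^2=\omega\sum_lw_{il}^2+O(m^{-2})$, while $EN^3$ and $EN^4$ are $O(m^{-2})$. Expanding in $N$ gives (12).

Strong convexity follows from (11). Outside $\mathcal N$, we have $M\ge c\sum_i(\pi_i-\tau)^2\ge cn$, whereas $M(\beta_0)=O(n/m)$. The minimizer therefore lies in $\mathcal N$. Since $\nabla M(\beta_0)=O(n/m)$, it lies within $C/m$ of $\beta_0$. Its first-order condition and (11) give (13). □

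The next lemma conditions on the residual signs at a threshold just below all the hyperplanes under consideration. For a nonrandom $\rho\in[1/m,\rho_0]$, define

$$I_j=1\{\epsilon_j>-L\rho\},\qquad r_j=EI_j=1-\tau+O(\rho),\qquad e_j=r_j-I_j .$$

Let $\mathcal F$ be generated by $I_1,\dots,I_n$, and put

$$T=\sum_jA_je_j,\qquad c_j=\sum_lk_{jl}e_l,\qquad \Gamma(\beta)=\sum_jc_j\{S_j(\beta)-E[S_j(\beta)|\mathcal F]\}.$$

By (T1), $T\prec\sqrt n$ and $c_j\prec m^{-1/2}$. Given $\mathcal F$, the $c_j$ are constants and $\Gamma$ is a sum of independent processes.

**Lemma B.2.** *Simultaneously for all $\beta,\gamma$ within distance $\rho$ of $\beta_0$, with $s=|\beta-\gamma|$,*

$$\begin{aligned}Q(\beta)-Q(\gamma)={}&M(\beta)-M(\gamma)+2(\beta-\gamma)'T+2\{\Gamma(\beta)-\Gamma(\gamma)\}\\&+O_\prec\big(\rho(ns+1)^{1/2}+m^{-1/2}\big),\end{aligned}\tag{14}$$

$$\Gamma(\beta)-\Gamma(\gamma)\prec m^{-1/2}(ns+1)^{1/2}.\tag{15}$$

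*Proof.* Replace $\phi$ by a smooth compactly supported function that agrees with it on $[\tau-2\delta_0,\tau+2\delta_0]$. By (6), this leaves $Q$ unchanged on $\mathcal N$ w.o.p. It changes $M$ there by an exponentially small amount.

First fix $\beta$ and $\gamma$. Put $X_j=S_j(\beta)-S_j(\gamma)$ and $B_j=1\{|\epsilon_j|\le L\rho\}$, and define

$$N_i=\sum_jw_{ij}e_j,\qquad Y_i=W_i(\gamma)-\tau-N_i,\qquad R_i=\sum_jw_{ij}X_j .$$

We have $|X_j|\le B_j$ and $0\le S_j(\gamma)-(1-I_j)\le B_j$. Also, $EB_j\le C\rho$ and $E|X_j|\le Cs$. Since $\rho\ge1/m$, (T1) gives

$$N_i\prec m^{-1/2},\qquad \sum_jw_{ij}B_j\prec\rho,\qquad |Y_i|+|R_i|\prec\rho,\qquad \sum_j|X_j|\prec ns+1 .$$

In particular, $\sum_iR_i^2\le L\max_i|R_i|\sum_j|X_j|\prec\rho(ns+1)$.

Since $\sum_iN_iR_i=\sum_jc_jX_j$, we can write

$$Q(\beta)-Q(\gamma)=2\sum_jc_jX_j+F,\qquad F=\sum_i\psi(N_i,Y_i,R_i),\tag{16}$$

where $\psi(N,Y,R)=\phi(\tau+N+Y+R)-\phi(\tau+N+Y)-2NR$. Because $\phi'(\tau)=0$ and $\phi''(\tau)=2$,

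$$|\partial_N\psi|\le C|R|(|N|+|Y|+|R|),\qquad |\partial_Y\psi|\le C|R|,\qquad |\partial_R\psi|\le C(N^2+|Y|+|R|).$$

Replace observation $j$ by an independent copy, marked by $\dagger$. This changes $N_i$, $Y_i$, and $R_i$ by at most $w_{ij}$, $w_{ij}(B_j+B_j^\dagger)$, and $w_{ij}(|X_j|+|X_j^\dagger|)$, respectively. Making the changes in this order gives

$$|F-F^{(j)}|\le\Lambda\sum_iw_{ij}\Big\{(m^{-1/2}+\rho+B_j+B_j^\dagger)|R_i|+\rho(|X_j|+|X_j^\dagger|)\Big\},$$

where $\Lambda\prec1$ depends only on the original sample. Using $(\sum_iw_{ij}|R_i|)^2\le L\sum_iw_{ij}R_i^2$, we obtain

$$\mathcal V\prec\sum_iR_i^2\sum_jw_{ij}(\rho+B_j)+\rho^2\sum_j(|X_j|+s)\prec\rho^2(ns+1).$$

Thus $F-EF\prec\rho(ns+1)^{1/2}$ by (T2).

If $I_j=0$, then $S_j(\beta)=S_j(\gamma)=1$. Hence $E[X_j|\mathcal F]=(I_j/r_j)EX_j=(1-e_j/r_j)EX_j$, and

$$\sum_jc_jX_j=\Gamma(\beta)-\Gamma(\gamma)+\sum_jc_jEX_j-\sum_{j,l}k_{jl}e_je_l\frac{EX_j}{r_j}.$$

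The increment of $\Gamma$ and the first sum on the right have mean zero. Since $EX_j=D_j'(\beta-\gamma)+O(\rho s)$, that sum equals $(\beta-\gamma)'T+O_\prec(\sqrt n\rho s)$ by (T1).

Changing one $e_j$ changes the double sum by $O_\prec(sm^{-1/2})$, again by (T1). By (T2), the double sum differs from its mean by $O_\prec(s(n/m)^{1/2})$. Both errors are $O_\prec(\rho(ns)^{1/2})$, because $s\le2\rho$ and $1/m\le\rho$. Subtracting expectations in (16) now proves (14) for the fixed pair. Applying (T1) conditionally on $\mathcal F$ proves (15).

Finally, take a union bound over all pairs in an $n^{-2}$-net of the ball, and use (T3). Each changed sign moves $Q$ by $O_\prec(m^{-1/2}+\rho)$ and $\Gamma$ by $O_\prec(m^{-1/2})$. The remaining terms are $Cn$-Lipschitz. Hence the bounds hold simultaneously for all pairs. □

**Lemma B.3.** *$|\hat\beta-\beta_0|\prec n^{-1/2}+m^{-1}$.*

*Proof.* By (6) and Assumption 3 (iii), w.o.p. $Q\ge cn$ outside $\mathcal N$, whereas $Q(\beta_0)\prec n/m$. So $\hat\beta\in\mathcal N$ w.o.p.

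Let $s=|\hat\beta-\beta_0|$. Lemma B.1 gives $M(\hat\beta)-M(\beta_0)\ge cns^2-Cns/m$. Apply Lemma B.2 simultaneously to the $O(\log n)$ radii $\rho_02^{-k}\ge1/m$, and choose the smallest that is at least $s$. Since $Q(\hat\beta)\le Q(\beta_0)$,

$$ns^2\prec ns/m+\sqrt n\,s+(m^{-1/2}+s)(ns+1)^{1/2}\prec ns/m+\sqrt n\,s+(ns/m)^{1/2}+1 .$$

Hence $s\prec m^{-1}+n^{-1/2}+a$, and $a\le n^{-1/2}+m^{-1}$. □

From now on, fix $0<\zeta<\min(\eta,1-\eta)/8$ and take $\rho=n^\zeta(n^{-1/2}+m^{-1})$. Then $\rho\sqrt m$ and $a/\rho$ are bounded by negative powers of $n$. Let $\beta^*$ minimize $M(\beta)+2\beta'T$ over $\mathcal N$. It is $\mathcal F$-measurable. Define $\mathcal U_n=\{u:|\beta^*+au-\beta_0|\le\rho\}$ and

$$H_n(u)=\frac{Q(\beta^*+au)-Q(\beta^*)}\sigma,\qquad G_n(u)=\frac{\Gamma(\beta^*+au)-\Gamma(\beta^*)}\sigma,$$

$$\hat v_n(u)=\frac mn\sum_jc_j^2\frac{I_j}{r_j}\lambda_j(u).$$

**Lemma B.4.**

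(i) *$\beta^*=\beta_n-(nJ_n)^{-1}T+O_\prec((mn)^{-1/2})=\tilde\beta+\beta_n-\beta_0+o_p(a)$.*

(ii) *Uniformly on $\mathcal U_n$,*

$$H_n(u)=u'J_nu+2G_n(u)+O_\prec\Big(m^{-1/2}|u|^2+\{\rho\sqrt m+(na)^{-1/2}\}(1+|u|^{1/2})\Big).$$

(iii) *$\sup_{|u|=1}|\hat v_n(u)-\omega v_n(u)|\prec K^{-1/2}+\rho$.*

(iv) *There is an event $\mathcal E\in\mathcal F$ that holds w.o.p. and on which, for all $R>0$,*

$$E\Big[\sup_{u\in\mathcal U_n,\,|u|\le R}G_n(u)^2\ \Big|\ \mathcal F\Big]\le CR .$$

*Along every sequence of outcomes in $\mathcal E$, the sets $\mathcal U_n$ eventually contain each compact set, and the conditional law of $G_n$ on that set converges weakly to the law of $G$.*

*Proof.* (i) Strong convexity gives $|\beta^*-\beta_n|\le C|T|/n\prec n^{-1/2}$. Thus w.o.p. $|\beta^*-\beta_0|\le\rho/2$ and $\nabla M(\beta^*)=-2T$. The first equality follows from (11).

The difference $T-T_0$ is a centered sum with variance $O(n\rho)$. The second equality follows because $(\rho/n)^{1/2}$ and $(mn)^{-1/2}$ are both $o(a)$.

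(ii) Integrating (11) from $\beta^*$ gives

$$M(\beta^*+au)-M(\beta^*)+2au'T=\sigma\{u'J_nu+O(m^{-1/2}|u|^2)\}.$$

Insert this in (14) and divide by $\sigma=(na/m)^{1/2}$.

(iii) Independence gives

$$E[mc_j^2I_j/r_j]=m\sum_{l\ne j}k_{jl}^2r_l(1-r_l)+O(1/m)=\omega m\sum_lk_{jl}^2+O(\rho).$$

Hence $E\hat v_n(u)=\omega v_n(u)+O(\rho)$ for $|u|=1$. Changing $I_l$ changes each $c_j$ by at most $k_{jl}$, so it changes $\hat v_n(u)$ by $O_\prec(\sqrt m/n)$. By (T2), $\hat v_n(u)-E\hat v_n(u)\prec(m/n)^{1/2}=K^{-1/2}$. A net of the unit sphere makes the bound uniform. The same argument shows that $(m/n)\sum_jc_j^2\le C$ w.o.p.

(iv) Let $\mathcal E$ be the event on which

$$|\beta^*-\beta_0|\le\frac\rho2,\qquad \max_jmc_j^2\le n^\zeta,\qquad \frac mn\sum_jc_j^2\le C,\qquad \sup_{|u|=1}|\hat v_n(u)-\omega v_n(u)|\le n^{-\zeta}.$$

It holds w.o.p. On $\mathcal E$, the set $\mathcal U_n$ contains the ball of radius $\rho/(2a)\to\infty$ about zero.

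Condition on $\mathcal F$ and apply (T4) with $\alpha_j=c_j/\sigma$. The functions $1\{y\le x'(\beta^*+au)\}-1\{y\le x'\beta^*\}$ form a VC-subgraph class whose index depends only on $q$. For $|u|\le R$, an envelope is $1\{|y-x'\beta^*|\le LRa\}$. Observations with $I_j=0$ contribute nothing. For the others, the envelope has conditional mean at most $CRa$. The maximal inequality follows because $\sigma^{-2}a\sum_jc_j^2=(m/n)\sum_jc_j^2\le C$. We also have $\max_j\alpha_j^2\le n^\zeta/(na)\to0$.

For $u_1,u_2$ in a compact set, let $X_j=S_j(\beta^*+au_1)-S_j(\beta^*+au_2)$. By the Lipschitz property of the densities,

$$E[X_j^2|\mathcal F]=\frac{I_j}{r_j}\,a\{\lambda_j(u_1-u_2)+O(\rho|u_1-u_2|)\},\qquad E[X_j|\mathcal F]=O(a).$$

Thus the summed second moments of the increments are at most $C|u_1-u_2|$, and

$$\operatorname{Var}\{G_n(u_1)-G_n(u_2)\mid\mathcal F\}=\hat v_n(u_1-u_2)+o(1)\to\omega v(u_1-u_2).$$

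Since $G_n(0)=0$, the covariances converge to those of $G$. The conclusion follows from (T4). □
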